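\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\err}{\operatorname{err}}

\title{The Cost of Dual Steps in a Single Loop Augmented Lagrangian Method:\\ Matching Lower and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case error of the linearized augmented Lagrangian method with variance reduction. The problem is to minimize a mean-square smooth stochastic objective over a convex set, subject to smooth deterministic equality constraints. The data are bounded and the starting point is feasible. For a constant penalty parameter $\rho\gtrsim1$, primal step $\eta\lesssim1/\rho$ and dual step $0\le\gamma\le\rho$, the best iterate after $K\ge1/\eta$ steps has worst-case first-order error of order
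\[
\frac1{\sqrt{K\eta}}+\frac{\sqrt{1+\min\{\gamma/\eta,\ \rho\}}}{\rho}.
\]
The upper bound uses the standard error-bound condition on the constraints if $\gamma\le\eta\rho$, and a uniform Robinson-type condition otherwise. The lower bound holds for a noise-free problem with seven variables and two linear constraints that satisfies both conditions. After optimal tuning, this method needs $\Theta(\varepsilon^{-3})$ iterations if $\gamma=O(\varepsilon)$, but $\Theta(\varepsilon^{-4})$ with a fixed positive dual step or with the classical choice $\gamma=\rho$. For a uniformly random iterate, the lower bound extends to power-law parameter schedules.
\end{abstract}

\section{Introduction}
The augmented Lagrangian method (ALM) differs from the quadratic penalty method by its multiplier update, which was introduced so that the penalty parameter could stay moderate \cite{hestenes,powell}. We ask what this update does to the worst-case complexity of a single-loop method for
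\begin{equation}\label{eq:prob}
\min_{x\in X}\big\{f(x):=\E_\xi[\tilde f(x,\xi)]\big\}\quad\text{subject to}\quad c(x)=0 .
\end{equation}
Here $X\subseteq\R^d$ is closed and convex, and $f$ and $c\colon\R^d\to\R^m$ are smooth and possibly nonconvex.

Alacaoglu and Wright \cite{aw} obtained two quite different results for \eqref{eq:prob}. When $X=\R^d$ and $c$ is affine, their linearized ALM has a constant penalty parameter, an equal dual step, and complexity $\widetilde O(\varepsilon^{-3})$. For general $X$ and $c$, they use a growing penalty parameter and obtain $\widetilde O(\varepsilon^{-4})$. In their extension with dual updates, the total movement of the multiplier is bounded. They also observe that other analyses with the best known rates need small dual steps too. For the linearized ALM, we show that this need is real, and we compute the cost of every dual step size up to the classical one.

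\paragraph{First-order stationarity.} Let $N_X(x)$ be the normal cone and $\nabla c(x)$ the Jacobian. We use the criterion of \cite{aw}, in which the multiplier may be chosen freely:
\begin{equation}\label{eq:err}
\err(x):=\max\Big\{\|c(x)\|,\ \inf_{\lambda\in\R^m}\dist\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_X(x)\big)\Big\}.
\end{equation}
A lower bound on $\err(x)$ therefore cannot be avoided by recomputing the multiplier.

\paragraph{Oracle model and assumptions.} One constant $M\ge1$ describes the problem class. The functions $f,c$ are continuously differentiable near $X$, and on $X$
\begin{equation}\label{A1}\tag{A1}
|f|,\ \|\nabla f\|,\ \|c\|,\ \|\nabla c\|\le M,\qquad \nabla f\text{ and }\nabla c\text{ are $M$-Lipschitz.}
\end{equation}
We can evaluate $c$ and $\nabla c$. We can also sample an unbiased gradient $\tilde\nabla f(\cdot,\xi)$ such that, for $x,x'\in X$,
\begin{equation}\label{A2}\tag{A2}
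\E\|\tilde\nabla f(x,\xi)-\nabla f(x)\|^2\le M^2,\qquad
\E\|\tilde\nabla f(x,\xi)-\tilde\nabla f(x',\xi)\|^2\le M^2\|x-x'\|^2 .
\end{equation}
The regularity condition is that of \cite[(A5)]{aw} and \cite{sahin,li21}, imposed on all of $X$ as in \cite{lmx}:
\begin{equation}\label{A3}\tag{A3}
\dist\big(\nabla c(x)^\top c(x),-N_X(x)\big)\ge\|c(x)\|/M\qquad\text{for all }x\in X.
\end{equation}
For large dual steps, our upper bound uses a uniform version of Robinson's constraint qualification:
\begin{equation}\label{A4}\tag{A4}
\dist\big(\nabla c(x)^\top y,-N_X(x)\big)\ge\|y\|/M\qquad\text{for all }y\in\R^m\text{ and }x\in X\text{ with }\|c(x)\|\le1/M.
\end{equation}

\paragraph{Three regimes.} For a primal step $\eta$, penalty parameter $\rho$ and dual step $\gamma\in[0,\rho]$, define
\begin{equation}\label{eq:phi}
\theta:=\frac\gamma\eta,\qquad \phi:=\frac{\sqrt{1+\min\{\theta,\rho\}}}{\rho}.
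\end{equation}
Consider constant parameters with $\rho\gtrsim1$ and $\eta\lesssim1/\rho$, and a feasible start. Under \eqref{A1}--\eqref{A4}, we prove that the worst-case error after $K\ge1/\eta$ iterations has order $(K\eta)^{-1/2}+\phi$. Tuning $\eta$ and $\rho$ for accuracy $\varepsilon$ gives the following orders. The first two rows do not need \eqref{A4}.
\begin{center}
\begin{tabular}{llll}
\hline
 & Dual step & Penalty parameter & Iterations\\
\hline
I. & $0\le\gamma\le\varepsilon$ & $\varepsilon^{-1}$ & $\Theta(\varepsilon^{-3})$\\
II. & $\varepsilon\le\gamma\le1$ & $\gamma\varepsilon^{-2}$ & $\Theta(\gamma\varepsilon^{-4})$\\
III. & $1\le\gamma\le\varepsilon^{-2}$, or $\gamma=\rho$ & $\varepsilon^{-2}$ & $\Theta(\varepsilon^{-4})$\\
\hline
\end{tabular}
\end{center}

\paragraph{Approach and contributions.} These bounds show how far the results of \cite{aw} on dual steps can be taken.

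First, their constant-penalty theorem does not survive the addition of a set $X$. This remains so for linear constraints that are perfectly conditioned and satisfy \eqref{A3} and \eqref{A4}. With their schedule and output rule, the worst-case error does not even tend to zero (Section~\ref{sec:var}).

Second, the complexity $O(\varepsilon^{-3})$ is compatible with plain dual ascent steps of the order of the primal step, and with no larger order. Dual steps never improve the order of the worst-case error, and classical ones cost a full factor $\varepsilon^{-1}$.

The lower bound comes from a direction in which negative curvature of $f$ cancels the penalty. In that direction, the primal and dual variables rotate without damping. The upper bounds must control multipliers that are neither clipped nor driven by summable steps. We do so with two potential functions and a stopping time.

Our lower bounds concern the iterates of this method. They are not oracle lower bounds and do not cover averages of iterates. The hard instance depends on the parameters, while $M$ does not.

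\subsection{Related Works}
\paragraph{Small dual steps.} Lu, Mei and Xiao \cite{lmx} improved the bound of \cite{aw} for \eqref{eq:prob} to $\widetilde O(\varepsilon^{-3})$ under \eqref{A3}, using a penalty method. Shi, Wang and Wang \cite{shi} reach this order from a nearly feasible start. It is the optimal order for unconstrained problems \cite{arjevani}. So the case $\gamma=0$ of our upper bound is essentially known; what is new is the dependence on $\gamma$. We use the truncation from \cite{lmx} of the estimator of Cutkosky and Orabona \cite{storm}.

\paragraph{Large dual steps.} Without a set constraint, classical multiplier updates are analyzed in \cite{hong,xw,en}. In that setting, Liu, Deng, Wang and Wen \cite{ldww} recently answered the question from \cite{aw} about fixed penalties and large dual steps affirmatively. Our results show that, for the projected gradient version, the answer changes when $X$ is present.

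The closest upper bounds are those of Kong, Melo and Monteiro \cite{kmm}, for a deterministic double-loop proximal ALM with linear constraints and a Slater point. They show that a penalty of order $\varepsilon^{-2}$ suffices with full multiplier updates, and one of order $\varepsilon^{-1}$ with rare updates. We prove that such thresholds are necessary (see also Remark~\ref{rem:prox}). Our upper bounds also allow nonlinear constraints, stochastic gradients and a single loop.

\paragraph{Negative results.} Wang, Yin and Zeng \cite{wyz} give a problem on which ALM with exact minimization fails for bounded penalties. Zhang and Luo \cite{zl} observe oscillation of the projected linearized ALM numerically, and remove it by adding a smoothed proximal center; see \cite{hza} for a stochastic version. Their constants involve polyhedral error bounds, which \eqref{A1}--\eqref{A4} do not control. Li, Deng, Hu and Cui \cite{ldhc} prove lower bounds for a linearized ALM with such a center, for penalty-type parameters of order at most $\varepsilon^{-1}$. They too use a slowly decreasing function and a rotating instance. We know of no earlier matching bounds in $(\eta,\rho,\gamma)$, nor of a proof that dual ascent raises the complexity exponent of the optimally tuned linearized ALM.

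\paragraph{Notation.} Norms are Euclidean or spectral, $P_S$ is the projection onto $S$, and $\dist(\cdot,S)$ is the distance to $S$. We write $c_k=c(x_k)$, $J_k=\nabla c(x_k)$ and $[t]_+=\max\{t,0\}$. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $M$.

\section{Linear Constraints: The Lower Bound}\label{sec:lower}
\begin{algorithm}[h]
\caption{Projected Linearized Augmented Lagrangian Method with Variance Reduction}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in X$ and parameters $\eta,\rho,\gamma$ and $\alpha\in(0,1]$. Set $\lambda_1=0$ and $\mathcal B=\{g:\|g\|\le M\}$.
\STATE Let $g_1$ be the projection onto $\mathcal B$ of the average of $\lceil1/\eta\rceil$ independent stochastic gradients at $x_1$.
\FOR{$k=1,2,\dots$}
\STATE $y_k=\lambda_k+\rho\,c(x_k)$
\STATE $x_{k+1}=P_X\big(x_k-\eta(g_k+\nabla c(x_k)^\top y_k)\big)$
\STATE $\lambda_{k+1}=\lambda_k+\gamma\,c(x_{k+1})$
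\STATE Draw a fresh $\xi_{k+1}$ and set $g_{k+1}=P_{\mathcal B}\big(\tilde\nabla f(x_{k+1},\xi_{k+1})+(1-\alpha)(g_k-\tilde\nabla f(x_k,\xi_{k+1}))\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm and the Main Result}
Each iteration of Algorithm~\ref{alg} takes one projected gradient step and one dual step on
\[
\cL(x,\lambda):=f(x)+\langle\lambda,c(x)\rangle+\frac\rho2\|c(x)\|^2 .
\]
The choice $\gamma=\rho$ gives the updates of \cite[Algorithm 1]{aw} with a projection added, and $\gamma=0$ gives the quadratic penalty method. With exact gradients we have $g_k=\nabla f(x_k)$, so the details of the estimator play no role in the lower bounds.

\begin{theorem}\label{th:lower}
Let $\rho\ge1$, $0<\eta\le1$, $0\le\gamma\le\rho$ and $K\ge1$. There is an instance of \eqref{eq:prob} with $d=7$, two linear constraints, exact gradients and a feasible $x_1$, which satisfies \eqref{A1}--\eqref{A4} for every $M\ge10$, and on which
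\[
\err(x_k)\ge\max\Big\{\min\big\{1,(K\eta)^{-1/2}\big\},\ \frac{\phi}{200}\Big\}\qquad\text{for all }1\le k\le K+1 .
\]
\end{theorem}

Primal steps longer than $1/\rho$ fail for a simpler reason.

\begin{fact}\label{fact:long}
Let $0<\eta\le1$, $\eta\rho>1$ and $\gamma\ge0$. There is an instance with exact gradients and a feasible $x_1$, which satisfies \eqref{A1}--\eqref{A4} for every $M\ge10$, and on which $\err(x_k)\ge1$ for all $k$.
\end{fact}

\subsection{Analysis}
For $0\le\mu\le1/10$, let $S_\mu$ be the set of points within distance $\mu$ of $[0,1]^2$. This is a square with rounded corners. The variables are $x=(u,z,p,q)$ with $u\in\R$ and $z,p,q\in\R^2$, and a superscript $(j)$ denotes a coordinate. For $0<\beta\le1/10$ and a continuously differentiable $F$, consider
\begin{equation}\label{eq:family}
\begin{gathered}
f(x)=F(u,z)+\langle\mathbf 1,p+q\rangle,\qquad c(x)=\beta z+p-q,\\
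X_\mu=\big\{x:\ z\in[-1,1]^2,\ (p^{(j)},q^{(j)})\in S_\mu\text{ for }j=1,2\big\}.
\end{gathered}
\end{equation}
Note that $\nabla c\,\nabla c^\top=(2+\beta^2)I$. The slack variables $p,q$ make the constraints regular, however small $\beta$ is.

\begin{lemma}\label{lem:reg}
Every instance \eqref{eq:family} satisfies \eqref{A3} and \eqref{A4} for all $M\ge10$.
\end{lemma}

When $\mu=0$ and the multipliers are small, the cost $\langle\mathbf 1,p+q\rangle$ holds the slack variables at zero. The algorithm then sees only the weak constraint $\beta z=0$. We choose $F$ to cancel the penalty on this constraint. Set
\begin{equation}\label{eq:scales}
\omega=\sqrt\theta,\qquad \beta=\frac1{10\sqrt\rho},\qquad R=\frac1{10\max\{\sqrt\rho,\omega\}},\qquad \nu=\min\{1,(K\eta)^{-1/2}\}.
\end{equation}
Let $\psi(0)=0$ and $\psi'=-\nu$ on $[0,\nu K\eta]$. Outside this interval, $\psi'$ returns to zero with slope $\pm1$ and stays there. This is the usual slowly decreasing function (compare \cite{cgt}), and $|\psi|\le3/2$. With the unit vectors $\mathbf e_1,\mathbf e_2$ of $\R^2$, define
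\begin{equation}\label{eq:hard}
F(u,z)=\psi(u)-\frac{\rho\beta^2}2\|z\|^2+\beta\omega R\,z^{(2)},\qquad x_1=(0,\,R\mathbf e_1,\,0,\,\beta R\mathbf e_1).
\end{equation}
Then $c(x_1)=0$. Since $\rho\beta^2=1/100$ and $\omega R\le1/10$, assumption \eqref{A1} holds with $M=10$.

\begin{lemma}\label{lem:orbit}
Run Algorithm~\ref{alg} on \eqref{eq:family}--\eqref{eq:hard} with $\mu=0$ and parameters as in Theorem~\ref{th:lower}. There are $s_k\in\R^2$ with $\lambda_k=\omega(s_k-R\mathbf e_2)$ such that, for all $k\ge1$:
\begin{enumerate}
\item[(i)] $p_k=0$, $q_k^{(2)}=0$, $0\le q_k^{(1)}\le[\beta R-(k-1)\eta/2]_+$ and $\|y_k\|\le1/2$;
\item[(ii)] $z_{k+1}=z_k-\eta\beta(\omega s_k-\rho q_k)$, and both $\|z_k\|$ and $\|s_k\|$ lie in $[0.9R,1.1R]$;
\item[(iii)] $|s_k^{(2)}|\ge0.9R$ whenever $q_k\ne0$.
\end{enumerate}
\end{lemma}

So $z_k$ keeps moving at speed about $\beta\omega R$. This alone does not bound $\err(x_k)$, because at a sharp corner a different multiplier could make the residual small. Rounding the corner reduces the normal cone to a ray, which determines the multiplier.

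\begin{lemma}\label{lem:round}
Run Algorithm~\ref{alg} with exact gradients on an instance \eqref{eq:family}, from a fixed $x_1\in X_0$. The parameters may vary with $k$ in a predetermined way. Denote the iterates by $x_k^\mu$, and omit the superscript when $\mu=0$. Fix $k$ with $\|z_k\|<1$. Let $I\subseteq\{1,2\}$ be a set of indices $j$, each satisfying one of the following:
\begin{enumerate}
\item[(a)] $k\ge2$, $p_{k-1}^{(j)}=q_{k-1}^{(j)}=0$ and $|y_{k-1}^{(j)}|\le1/2$, in which case we put $\bar y_j=y_{k-1}^{(j)}$;
\item[(b)] $0<q_k^{(j)}<1$, in which case we put $\bar y_j=1$.
\end{enumerate}
Then, with the error measured on $X_\mu$,
\[
\liminf_{\mu\downarrow0}\err(x_k^\mu)\ge\max\Big\{\|c_k\|,\ |\partial_uf(x_k)|,\ 0.99\Big(\sum_{j\in I}\big(\partial_{z^{(j)}}f(x_k)+\beta\bar y_j\big)^2\Big)^{1/2}\Big\}.
\]
\end{lemma}

The three lemmas and Fact~\ref{fact:long} are proved in Appendix~\ref{app:lower}.

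\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use \eqref{eq:family}--\eqref{eq:hard} with a small $\mu>0$. For every $\mu$ and $k\le K+1$, we have $u_k=(k-1)\eta\nu$ and $\partial_uf=-\nu$. Neither $c$ nor $X_\mu$ involves $u$, so $\err(x_k^\mu)\ge\nu$.

We claim that $\liminf_{\mu\downarrow0}\err(x_k^\mu)\ge0.8\,\beta R\max\{1,\omega\}$ for each $k$. Suppose first that $q_k\ne0$, which includes $k=1$. Case (b) of Lemma~\ref{lem:round} applies to $j=1$. Since $R\le\beta$,
\[
\partial_{z^{(1)}}f(x_k)+\beta\ge\beta-0.011R\ge0.98\beta .
\]
The claim follows because $R\max\{1,\omega\}\le1/10$.

Now suppose that $q_k=0$. Then $\|c_k\|=\beta\|z_k\|\ge0.9\beta R$. Case (a) applies to each $j$ with $q_{k-1}^{(j)}=0$, and Lemma~\ref{lem:orbit}(ii) gives
\[
\partial_{z^{(j)}}f(x_k)+\beta y_{k-1}^{(j)}=\beta\omega s_{k-1}^{(j)}+\rho\beta^2\big(z_{k-1}^{(j)}-z_k^{(j)}\big)=(1+\eta\rho\beta^2)\,\beta\omega s_{k-1}^{(j)} .
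\]
If $q_{k-1}=0$, take $I=\{1,2\}$ and use $\|s_{k-1}\|\ge0.9R$. Otherwise take $I=\{2\}$ and use Lemma~\ref{lem:orbit}(iii). This proves the claim.

By \eqref{eq:scales}, $\beta R\max\{1,\omega\}=\sqrt{\max\{1,\min\{\theta,\rho\}\}}/(100\rho)\ge\phi/(100\sqrt2)$. Since $0.8/(100\sqrt2)>1/200$, one sufficiently small $\mu>0$ works for all $k\le K+1$.
\end{proof}

\begin{remark}\label{rem:prox}
Solving the subproblems exactly does not remove the rotation. Take $\gamma=\rho$ and $\mu=0$, and replace $\psi$ and $q_1$ by zero. The proof of Lemma~\ref{lem:orbit} is unchanged. The function $\cL(\cdot,\lambda_k)+\frac1{2\eta}\|\cdot-x_k\|^2$ is strongly convex. At $x_{k+1}$, its derivatives in $(u,z)$ vanish and those in $(p,q)$ equal $\mathbf 1\pm\lambda_{k+1}>0$. So our iterates are also those of the exact proximal ALM. The $z$-part of its residual at $(x_{k+1},\lambda_{k+1})$ has norm $\beta\omega\|s_k\|\ge0.009/\sqrt\rho$. That method therefore needs $\rho\gtrsim\varepsilon^{-2}$ to produce an $\varepsilon$-stationary pair, which is the order used in \cite[Theorem 2.3]{kmm}.
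\end{remark}

\section{Nonlinear Constraints: Matching Upper Bounds}\label{sec:upper}
\subsection{Parameters and the Main Result}
We return to general $c$ and a stochastic objective. For a sufficiently large $C_0=C_0(M)$, we assume
\begin{equation}\label{eq:params}
\rho\ge C_0,\qquad 0<\eta\le\frac1{C_0\rho},\qquad 0\le\gamma\le\rho,\qquad \alpha=C_0\eta^2 .
\end{equation}

\begin{theorem}\label{th:upper}
Let \eqref{A1}, \eqref{A2} and \eqref{eq:params} hold, and let $\|c(x_1)\|\le\eta$. Suppose that either
\begin{enumerate}
\item[(a)] \eqref{A3} holds, and set $\varphi=\sqrt{1+\theta}/\rho$; or
\item[(b)] \eqref{A4} holds and $\theta\ge\rho$, and set $\varphi=\sqrt{1+\rho}/\rho$.
\end{enumerate}
Let $N=\min\{K,\lceil1/(\eta\varphi^2)\rceil\}$, and draw $\hat k$ independently and uniformly from $\{1,\dots,N\}$. Then
\[
\E\,\err(x_{\hat k+1})\le C\big((K\eta)^{-1/2}+\varphi\big).
\]
\end{theorem}

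Fix $M\ge10$. Let $W_K$ be the supremum of $\E\min_{k\le K+1}\err(x_k)$ over all instances that satisfy \eqref{A1}--\eqref{A4} and all feasible $x_1$. Theorems~\ref{th:lower} and~\ref{th:upper} immediately give its order.

\begin{corollary}\label{cor:rate}
Under \eqref{eq:params} and for $K\eta\ge1$, we have $W_K\asymp(K\eta)^{-1/2}+\phi$. If $\gamma\le\eta\rho$, the same holds when \eqref{A4} is omitted from the definition of $W_K$.
\end{corollary}

\begin{corollary}\label{cor:complexity}
Let $0<\varepsilon<1$ and $0\le\gamma\le\varepsilon^{-2}$. The least $K$ for which some constants $\eta,\alpha\in(0,1]$ and $\rho\ge\max\{1,\gamma\}$ give $W_K\le\varepsilon$ is
\[
\Theta\big(\varepsilon^{-3}+\min\{\gamma,1\}\,\varepsilon^{-4}\big).
\]
For $\gamma\le1$, this also holds without \eqref{A4}. If instead $\gamma=\rho$ is imposed, the least $K$ is $\Theta(\varepsilon^{-4})$.
\end{corollary}

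\begin{proof}
Suppose that $W_K\le\varepsilon$. Fact~\ref{fact:long} gives $\eta\le1/\rho$. Hence $\theta\ge\gamma\rho$ and $\phi^2\ge\rho^{-2}+\min\{\gamma,1\}/\rho$. Theorem~\ref{th:lower} gives $\phi\le200\varepsilon$ and $K\eta\ge\varepsilon^{-2}$. Thus $\rho\gtrsim\varepsilon^{-1}+\min\{\gamma,1\}\varepsilon^{-2}$ and $K\ge\rho\varepsilon^{-2}$.

Conversely, take $\rho=C'(\varepsilon^{-1}+\min\{\gamma,1\}\varepsilon^{-2})$, $\eta=1/(C_0\rho)$ and $K=\lceil C'/(\eta\varepsilon^2)\rceil$, with $C'$ large. For $\gamma\le1$, use Theorem~\ref{th:upper}(a), where $\varphi^2=\rho^{-2}+C_0\gamma/\rho$. For $1<\gamma\le\rho$, use Corollary~\ref{cor:rate} and $\phi^2\le2/\rho$.
\end{proof}

\begin{remark}
The number of samples is $K+\lceil1/\eta\rceil=O(K)$. Unlike the guarantees in \cite{aw}, these upper bounds use parameters that depend on $\varepsilon$, an initial batch and a nearly feasible start.
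\end{remark}

\subsection{Analysis}
Both cases of Theorem~\ref{th:upper} follow from the same one-iteration inequality. Let $\E_k$ denote expectation given the samples up to and including those that determine $g_k$. These samples also determine $x_{k+1}$ and $\lambda_{k+1}$.

\begin{lemma}\label{lem:pot}
In the setting of Theorem~\ref{th:upper}, suppose that $\varphi\le1/(64M)$, and let $\kappa=1/(100M^{10})$. There is an adapted sequence of bounded random variables $Y_k\ge1$ with $\E Y_1\le C$ such that, on the event $\{Y_k\le\kappa\rho\}$,
\[
\E_kY_{k+1}\le(1+C\eta\varphi^2)\,Y_k-\frac\eta{32}\err(x_{k+1})^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:upper}. In case (a), a dual step raises $\cL$ by $\gamma\|c_{k+1}\|^2$. We offset this with a multiple of $\|\lambda_k\|^2$, which decreases when the violation is well above $1/\rho$ and the residual is bounded. In case (b), we use the energy of the oscillation from Section~\ref{sec:lower}. The penalty dissipates this energy unless $c(x_k)$ changes slowly, and when $c(x_k)$ changes slowly the primal steps decrease $f$ up to a small error.

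\begin{proof}[Proof of Theorem~\ref{th:upper}]
Taking $\lambda=0$ in \eqref{eq:err} shows that $\err\le M$ on $X$. So we may assume $\varphi\le1/(64M)$. Let $b=1+C\eta\varphi^2$ be the factor in Lemma~\ref{lem:pot}. The choice of $N$ gives $b^N\lesssim1$. Let $k^*$ be the first $k$ with $Y_k>\kappa\rho$, and let $k'=\min\{k^*,N+1\}$. Multiply the inequality of the lemma by $b^{-k}\mathbf 1_{\{k<k^*\}}$, take expectations and sum over $k\le N$:
\[
\E\big[b^{1-k'}Y_{k'}\big]+\frac{\eta}{32b^N}\sum_{k=1}^N\E\big[\mathbf 1_{\{k<k^*\}}\err(x_{k+1})^2\big]\le\E Y_1\le C .
\]
The first term shows that $\Pr(k^*\le N)\lesssim1/\rho$. The second term and the Cauchy--Schwarz inequality then give
\[
\E\,\err(x_{\hat k+1})\lesssim(N\eta)^{-1/2}+M\Pr(k^*\le N)\lesssim(K\eta)^{-1/2}+\varphi .\qedhere
\]
\end{proof}

\section{Extensions}
We extend the lower bound in two directions. The proofs are in Appendix~\ref{app:ext}.

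\subsection{Variable Parameters}\label{sec:var}
The algorithms of \cite{aw} use parameters that depend on $k$. Let iteration $k$ of Algorithm~\ref{alg} use predetermined positive values $\eta_k\le1\le\rho_k$ and $\gamma_k\le\rho_k$. Define $\theta_k$ and $\phi_k$ as in \eqref{eq:phi}, and assume the following.
\begin{enumerate}
\item[(S1)] In each of the three sequences, the ratio of consecutive terms is $1+O(1/k)$.
\item[(S2)] $\rho_k$ is nondecreasing, and $\theta_k$ is monotone for large $k$.
\item[(S3)] $\sum_{j\le k}\eta_j=O(k\eta_k)$ and $\sum_k\sqrt{\eta_k}/k<\infty$.
\end{enumerate}
These conditions hold for products of powers of $k+k_0$ and $\log(k+k_0)$, provided that $\rho_k$ is nondecreasing and the power of $k+k_0$ in $\eta_k$ lies in $(-1,0)$.

\begin{theorem}\label{th:var}
For every such schedule there is $\kappa_S>0$ with the following property. For each $K\ge8$, there is an instance with $d=7$, two linear constraints, exact gradients and $\|c(x_1)\|\le1/\rho_K$, which satisfies \eqref{A1}--\eqref{A4} with $M=10$, and on which
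\[
\err(x_k)\ge\kappa_S\big((K\eta_K)^{-1/2}+\phi_K\big)\qquad\text{for all }K/2+1\le k\le K .
\]
\end{theorem}

A uniformly random iterate, which is the output rule of \cite{aw}, has expected error at least a quarter of this bound. If $\rho_k$ is constant, as in \cite[Section 2]{aw}, the bound does not tend to zero. If $\inf_k\gamma_k>0$ and $\eta_k\rho_k=O(1)$, it is at least a constant times $\sqrt{\rho_K/K}+\rho_K^{-1/2}\ge2K^{-1/4}$. So none of these schedules improves on $\varepsilon^{-4}$.

\subsection{Bound Constraints}
For $\gamma\le\eta\rho$, the rounded corners are not needed. The error of order $\phi$ persists forever on a quadratic program.

\begin{theorem}\label{th:box}
Let $\rho\ge1$, $0<\eta\le1$ and $0<\gamma\le\eta\rho$. There is an instance with a quadratic objective, a box $X\subset\R^8$, two linear constraints, exact gradients and $\|c(x_1)\|\le1/\rho$, which satisfies \eqref{A1}--\eqref{A4} with $M=10$, and on which $\err(x_k)\ge\phi/1400$ for all $k\ge1$.
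\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{aw} A.~Alacaoglu and S.~J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. arXiv:2311.00678, 2023.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem{bgp} J.~P. Bailey, G.~Gidel, and G.~Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In \emph{COLT}, 2020.
\bibitem{cgt} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20, 2010.
\bibitem{storm} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.
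\bibitem{en} L.~El Bourkhissi and I.~Necoara. Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints. arXiv:2301.08345, 2023.
\bibitem{hestenes} M.~R. Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.}, 4, 1969.
\bibitem{hong} M.~Hong. Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: Algorithms, convergence, and applications. arXiv:1604.00543, 2016.
\bibitem{hza} R.~Huang, J.~Zhang, and A.~Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607, 2025.
\bibitem{kmm} W.~Kong, J.~G. Melo, and R.~D.~C. Monteiro. Iteration-complexity of an inner accelerated inexact proximal augmented Lagrangian method based on the classical Lagrangian function. arXiv:2008.00562.
\bibitem{ldhc} L.~Li, K.~Deng, J.~Hu, and C.~Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.
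\bibitem{li21} Z.~Li, P.-Y. Chen, S.~Liu, S.~Lu, and Y.~Xu. Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. In \emph{AISTATS}, 2021.
\bibitem{ldww} B.~Liu, K.~Deng, Z.~Wang, and Z.~Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.
\bibitem{lmx} Z.~Lu, S.~Mei, and Y.~Xiao. Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. arXiv:2409.09906, 2024.
\bibitem{powell} M.~J.~D. Powell. A method for nonlinear constraints in minimization problems. In \emph{Optimization}, Academic Press, 1969.
\bibitem{sahin} M.~F. Sahin, A.~Eftekhari, A.~Alacaoglu, F.~Latorre, and V.~Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. In \emph{NeurIPS}, 2019.
\bibitem{shi} Q.~Shi, X.~Wang, and H.~Wang. A momentum-based linearized augmented Lagrangian method for nonconvex constrained stochastic optimization. \emph{Math. Oper. Res.}, 2025.
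\bibitem{wyz} Y.~Wang, W.~Yin, and J.~Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{J. Sci. Comput.}, 78, 2019.
\bibitem{xw} Y.~Xie and S.~J. Wright. Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. \emph{J. Sci. Comput.}, 86, 2021.
\bibitem{zl} J.~Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.}, 30, 2020.
\end{thebibliography}

\appendix
\section{Preliminaries}\label{app:prelim}
In this appendix and in Appendix~\ref{app:upper}, the constants $C$ do not depend on $C_0$, which is chosen last. We write
\[
v_k=\frac{x_{k+1}-x_k}\eta,\qquad e_k=g_k-\nabla f(x_k),\qquad V_k=\frac\eta\alpha\|e_k\|^2 .
\]
Note that $\|e_k\|\le2M$. The projection step gives
\begin{equation}\label{eq:normal}
n_{k+1}:=-(v_k+g_k+J_k^\top y_k)\in N_X(x_{k+1}),\qquad \langle n_{k+1},v_k\rangle\ge0,\qquad \|v_k\|\le M+M\|y_k\| .
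\end{equation}
The next two lemmas are standard. The first follows \cite{storm,lmx}.

\begin{lemma}\label{lem:storm}
Under \eqref{A1}, \eqref{A2} and \eqref{eq:params}, we have $\E V_1\le M^2$ and
\begin{align}
\E_kV_{k+1}&\le V_k+\eta\Big(-\|e_k\|^2+\frac{2M^2}{C_0}\|v_k\|^2+\frac{2M^2}{\rho^2}\Big),\label{eq:V}\\
\eta^{-1}\E_k\|g_{k+1}-g_k\|^2&\le\eta\Big(2M^2\|v_k\|^2+\frac{10M^2}{\rho^2}\Big).\label{eq:dg}
\end{align}
\end{lemma}
\begin{proof}
The ball $\mathcal B$ contains $g_k$ and all gradients of $f$ on $X$. So it suffices to prove the bounds before the projection. The initial batch gives $\E\|e_1\|^2\le M^2\eta$, hence $\E V_1\le M^2/C_0$. Let $\tilde g$ be the vector projected in line 7, and let $D=\tilde\nabla f(x_{k+1},\xi_{k+1})-\tilde\nabla f(x_k,\xi_{k+1})$. Then
\begin{align*}
\tilde g-\nabla f(x_{k+1})&=(1-\alpha)e_k+(D-\E_kD)+\alpha\big(\tilde\nabla f(x_k,\xi_{k+1})-\nabla f(x_k)\big),\\
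\tilde g-g_k&=D+\alpha\big(\tilde\nabla f(x_k,\xi_{k+1})-g_k\big).
\end{align*}
By \eqref{A2}, the first line has conditional second moment at most $(1-\alpha)\|e_k\|^2+2M^2\eta^2\|v_k\|^2+2M^2\alpha^2$. For the second line, the bound is $2M^2\eta^2\|v_k\|^2+10M^2\alpha^2$. It remains to use $\alpha=C_0\eta^2\le\eta/\rho\le\rho^{-2}$.
\end{proof}

\begin{lemma}\label{lem:eb}
Under \eqref{A3}, each $x\in X$ is within distance $M\|c(x)\|$ of some $\bar x\in X$ with $c(\bar x)=0$.
\end{lemma}
\begin{proof}
For $0<t<1/M$, let $\bar x$ minimize the coercive function $\|c(\cdot)\|+t\|\cdot-x\|$ over $X$. If $c(\bar x)\ne0$, optimality gives $\dist(\nabla c(\bar x)^\top c(\bar x),-N_X(\bar x))\le t\|c(\bar x)\|$, contrary to \eqref{A3}. So $c(\bar x)=0$ and $t\|\bar x-x\|\le\|c(x)\|$. The feasible set is closed, and we let $t\uparrow1/M$.
\end{proof}

\section{Linear Constraints: The Lower Bound}\label{app:lower}
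For $\mu>0$, the normal cone of $S_\mu$ at a boundary point $\pi$ is the ray spanned by $\pi-P_{S_0}(\pi)$. A point $\pi\notin S_\mu$ projects to the point of the segment $[P_{S_0}(\pi),\pi]$ at distance $\mu$ from $S_0$. Hence $\|P_{S_\mu}-P_{S_0}\|\le\mu$ everywhere. For all $\mu\ge0$ and $n\in N_{S_\mu}(\pi)$, we also have
\begin{equation}\label{eq:signs}
n^{(i)}<0\implies\pi^{(i)}\le0,\qquad n^{(i)}>0\implies\pi^{(i)}\ge1\qquad(i=1,2).
\end{equation}

\subsection{Regularity}
\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $y\in\R^2$ and $n\in N_{X_\mu}(x)$. The $(p^{(j)},q^{(j)})$-part of $\nabla c^\top y+n$ has the form $(y^{(j)}+n_p,\,-y^{(j)}+n_q)$. Suppose that its norm is less than $|y^{(j)}|$. If $y^{(j)}>0$, then $n_p<0<n_q$, and \eqref{eq:signs} gives $c^{(j)}(x)\le\beta-1\le-0.9$. If $y^{(j)}<0$, then $c^{(j)}(x)\ge0.9$ in the same way. Neither can happen when $y=c(x)$, or when $\|c(x)\|\le1/10$. In both situations, $\|\nabla c^\top y+n\|\ge\|y\|$.
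\end{proof}

\subsection{The rotating trajectory}
\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Let $h=\eta\beta\omega=\beta\sqrt{\eta\gamma}\le1/10$. Define a linear map $T$ on $\R^2$ by $T(z,s)=(z',s')$, where $z'=z-hs$ and $s'=s+hz'$. This is alternating descent-ascent on a bilinear function, which conserves a quadratic form \cite{bgp}:
\[
z'^2+s'^2-hz's'=z'^2+ss'=z'z+s^2=z^2+s^2-hzs .
\]
This form lies between $0.95$ and $1.05$ times $z^2+s^2$. So the singular values of every power of $T$ lie in $[0.95,1.06]$.

We prove (i) and (ii) by induction, starting from $s_1=R\mathbf e_2$ and $y_1=0$. Suppose that (i) holds up to index $k$, and that the projection has not yet acted on $z$. Then
\[
p_{k+1}=[-\eta(\mathbf 1+y_k)]_+=0,\qquad q_{k+1}=[q_k-\eta(\mathbf 1-y_k)]_+ ,
\]
which gives the claims on $p_{k+1}$ and $q_{k+1}$. Before projection, the $z$-update is
\[
z_{k+1}=z_k-hs_k+\eta\beta\rho\,q_k .
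\]
Define $s_{k+1}=s_k+hz_{k+1}-\eta\omega q_{k+1}$. Let $\Sigma_k$ be the $2\times2$ matrix with rows $z_k^\top$ and $s_k^\top$. Then $\Sigma_1=RI$ and $\Sigma_{k+1}=T\Sigma_k+E_k$, where
\[
\|E_k\|\le1.1\,\eta\beta\rho\|q_k\|+\eta\omega\|q_{k+1}\| .
\]
We have $\sum_{j=2}^{k+1}\eta\|q_j\|\le\int_0^\infty[\beta R-t/2]_+\,dt=(\beta R)^2$. Therefore
\[
\sum_{j\le k}\|E_j\|\le1.1\rho\beta^2R(\eta+\beta R)+\omega\beta^2R^2\le0.02R .
\]
So $\|\Sigma_{k+1}-RT^k\|\le0.03R$, and the singular values of $\Sigma_{k+1}$ lie in $[0.9R,1.1R]$. The norms of its rows lie in the same interval. In particular, the projection does not act on $z_{k+1}$. Since $\gamma=\eta\omega^2$, the dual update gives $\lambda_{k+1}=\omega(s_{k+1}-R\mathbf e_2)$. Finally, $\|y_{k+1}\|\le2.1\,\omega R+2.1\,\rho\beta R<1/2$. This closes the induction.

For (iii), note that $q_k\ne0$ forces $(k-1)\eta<2\beta R$. Since $q_j^{(2)}=0$ for all $j$,
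\[
|s_k^{(2)}-R|\le1.1Rh(k-1)\le2.2\,\beta^2\omega R^2\le0.1R .\qedhere
\]
\end{proof}

\subsection{Rounding the corners}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
Since $\|P_{S_\mu}-P_{S_0}\|\le\mu$, induction shows that each primal and dual iterate converges to its counterpart for $\mu=0$. This gives the first two entries of the maximum.

For small $\mu$, the point $z_k^\mu$ is interior to $[-1,1]^2$. Take any multiplier and any normal vector at $x_k^\mu$, and let $t$ be the $j$th coordinate of the multiplier. The coordinates $(z^{(j)},p^{(j)},q^{(j)})$ contribute
\[
r_j^2=\big(\partial_{z^{(j)}}f(x_k^\mu)+\beta t\big)^2+\|(1+t,\,1-t)+n\|^2
\]
to the squared residual, where $n$ is normal to $S_\mu$. We show that the last term is at least $(t-\bar y_j^\mu)^2$, for numbers $\bar y_j^\mu\to\bar y_j$ that do not depend on $t$ or $n$.

In case (b), \eqref{eq:signs} gives $n^{(2)}=0$ for small $\mu$, and we take $\bar y_j^\mu=1$. In case (a), the point that was projected onto $S_\mu$ converges to a negative multiple of $(1+\bar y_j,1-\bar y_j)$. For small $\mu$, it has two negative coordinates and lies outside $S_\mu$. The normal cone is then the ray through this point. So $n$ is a multiple of $(1+\bar y_j^\mu,1-\bar y_j^\mu)$, with $|\bar y_j^\mu|<1$ and $\bar y_j^\mu\to\bar y_j$. The distance from $(1+t,1-t)$ to this line is
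\[
\frac{2|t-\bar y_j^\mu|}{\sqrt{2+2(\bar y_j^\mu)^2}}\ge|t-\bar y_j^\mu| .
\]
In both cases, the Cauchy--Schwarz inequality gives $(\partial_{z^{(j)}}f(x_k^\mu)+\beta\bar y_j^\mu)^2\le(1+\beta^2)r_j^2$. Sum over $j\in I$, use $(1+\beta^2)^{-1/2}\ge0.99$, and let $\mu\downarrow0$.
\end{proof}

\subsection{Long primal steps}
\begin{proof}[Proof of Fact~\ref{fact:long}]
On $X=\R\times[-1,1]$, take $f(u,r)=\psi(u)-r$, $c(u,r)=2r$ and $x_1=0$. Here $\psi(0)=0$ and $\psi'=-1$ on $[0,1]$, extended as in Section~\ref{sec:lower}. The assumptions hold for $M\ge10$. We have $r_2=\eta$ and
\[
r_{k+1}=P_{[-1,1]}\big((1-4\eta\rho)r_k+\eta-2\eta\lambda_k\big),\qquad\lambda_k=2\gamma(r_2+\dots+r_k).
\]
Suppose that $r_2,\dots,r_k$ alternate in sign and have nondecreasing moduli. Then $\lambda_kr_k\ge0$. So the point being projected has the sign opposite to $r_k$ and modulus at least $3|r_k|-\eta\ge2|r_k|$. By induction, $|r_k|\ge\min\{1,(k-1)\eta\}$. If $(k-1)\eta\ge1$, then $|c_k|=2$. Otherwise $u_k=(k-1)\eta$ and $\partial_uf(x_k)=-1$.
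\end{proof}

\section{Nonlinear Constraints: Matching Upper Bounds}\label{app:upper}
We prove Lemma~\ref{lem:pot}. For each $k$, all variables below are bounded, by \eqref{A1} and the truncation. Fix $k$, and abbreviate $v=v_k$ and $e=e_k$. In both cases we will show that, on the event $\{Y_k\le\kappa\rho\}$,
\begin{equation}\label{eq:errbound}
\err(x_{k+1})^2\le\max\big\{\|c_{k+1}\|,\,2\|v\|+\|e\|\big\}^2\le8\big(\|v\|^2+\|e\|^2+\|c_{k+1}\|^2\big).
\end{equation}

\subsection{Case (a): controlling the multiplier}
Let $D_k=\frac\gamma2\|c_2+\dots+c_k\|^2$, with $D_1=0$, so that $2\gamma D_k=\|\lambda_k\|^2$. Define
\[
Y_k=1+M+\cL(x_k,\lambda_k)+\frac{8(\gamma+\eta)}\rho D_k+2V_k .
\]
Since $\cL(x,\lambda)\ge-M-\|\lambda\|^2/(2\rho)$, we have $Y_k\ge1+3\|\lambda_k\|^2/\rho$. Also $\E Y_1\le C$, because $\rho\|c_1\|^2\le1$. From now on, assume $Y_k\le\kappa\rho$. Then
\begin{equation}\label{eq:lamsmall}
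\|\lambda_k\|\le\rho/(10M^5).
\end{equation}

\paragraph{Descent.} By \eqref{A1} and \eqref{eq:lamsmall}, $\nabla_x\cL(\cdot,\lambda_k)$ is $4M^2\rho$-Lipschitz on $X$. For large $C_0$, we have $4M^2\rho\eta\le1/2$. The descent lemma, \eqref{eq:normal} and the dual update give
\begin{equation}\label{eq:descent}
\cL(x_{k+1},\lambda_{k+1})-\cL(x_k,\lambda_k)\le\eta\big(-\tfrac12\|v\|^2+\|e\|^2\big)+\gamma\|c_{k+1}\|^2 .
\end{equation}
The same Lipschitz bound gives $\|\nabla_x\cL(x_{k+1},\lambda_k)+n_{k+1}\|\le2\|v\|+\|e\|$, and hence \eqref{eq:errbound}. For the rest of this subsection, write $c,J,n$ for $c_{k+1},J_{k+1},n_{k+1}$, and put $\hat y=\lambda_k+\rho c$. Then
\begin{equation}\label{eq:G}
\|J^\top\hat y+n\|\le G:=3M+2\|v\| .
\end{equation}

\paragraph{Change in the multiplier.} We claim that
\begin{equation}\label{eq:key}
\langle\lambda_k,c\rangle+\tfrac34\rho\|c\|^2\le2MG\|c\| .
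\end{equation}
Suppose first that $\rho\|c\|\ge4M^2\|\lambda_k\|$. By \eqref{A3} and \eqref{eq:G},
\[
\rho\|c\|/M\le\|\rho J^\top c+n\|\le G+M\|\lambda_k\|\le G+\rho\|c\|/(4M).
\]
So $\rho\|c\|\le2MG$. The left side of \eqref{eq:key} is at most $\rho\|c\|^2$, and the claim follows.

Suppose next that $\rho\|c\|<4M^2\|\lambda_k\|$. Then $\|\hat y\|\le5M^2\|\lambda_k\|\le\rho/(2M^3)$. Take $\bar x$ from Lemma~\ref{lem:eb} for the point $x_{k+1}$. We have $\langle n,x_{k+1}-\bar x\rangle\ge0$ and $\|c-J(x_{k+1}-\bar x)\|\le M^3\|c\|^2/2$. Therefore
\[
\langle\hat y,c\rangle\le\langle J^\top\hat y+n,\,x_{k+1}-\bar x\rangle+\tfrac12M^3\|\hat y\|\|c\|^2\le MG\|c\|+\tfrac14\rho\|c\|^2,
\]
which again gives \eqref{eq:key}. Using $\gamma\le\rho$ and Young's inequality, we conclude that
\begin{equation}\label{eq:D}
D_{k+1}-D_k=\langle\lambda_k,c\rangle+\frac\gamma2\|c\|^2\le-\frac\rho4\|c\|^2+2MG\|c\|\le-\frac\rho8\|c\|^2+\frac{8M^2G^2}\rho .
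\end{equation}

\paragraph{Conclusion.} We have $(\gamma+\eta)/\rho^2=\eta\varphi^2$, $\rho^{-2}\le\varphi^2$ and $G^2\le18M^2+8\|v\|^2$. Combining \eqref{eq:V}, \eqref{eq:descent} and \eqref{eq:D} gives
\[
\E_kY_{k+1}-Y_k\le-\eta\Big(\frac12-\frac{4M^2}{C_0}-512M^2\varphi^2\Big)\|v\|^2-\eta\|e\|^2-\eta\|c\|^2+C\eta\varphi^2 .
\]
The factor in parentheses is at least $1/4$ when $C_0\ge32M^2$, since $\varphi\le1/(64M)$. Now use \eqref{eq:errbound} and $Y_k\ge1$.\qed

\subsection{Case (b): controlling the oscillation}
Define
\[
w_k=\frac{c_{k+1}-c_k}\eta,\qquad H_k=\frac12\|v_k\|^2+\frac\theta2\|c_{k+1}\|^2 .
\]
By \eqref{A1} and the dual update,
\begin{equation}\label{eq:w}
\|w_k\|\le M\|v_k\|,\qquad\|w_k-J_kv_k\|\le\frac{M\eta}2\|v_k\|^2,\qquad y_{k+1}-y_k=\gamma c_{k+1}+\rho\eta w_k .
\end{equation}
Our $Y_k$ will satisfy $Y_k\ge H_k$, so we may assume $H_k\le\rho/(8M^2)$. Since $\theta\ge\rho$ and $\gamma\eta\le1$, this gives
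\begin{equation}\label{eq:apriori}
\|v\|\le\sqrt\rho,\qquad\|c_{k+1}\|\le\frac1{2M},\qquad\gamma\|c_{k+1}\|=\sqrt{\gamma\eta}\,\sqrt\theta\,\|c_{k+1}\|\le\sqrt\rho .
\end{equation}
We will repeatedly use $\eta\sqrt\rho\le\eta\rho\le1/C_0$ and $\rho\ge C_0$. Write $w=w_k$, $v'=v_{k+1}$, $w'=w_{k+1}$ and $\Delta=v'-v$.

\paragraph{Size of the multiplier.} Suppose that $\|c_{j+1}\|\le1/M$ and $2M^2\eta\|v_j\|\le1$. Then \eqref{A4} and \eqref{eq:normal} give
\[
\|y_j\|/M\le\|J_{j+1}^\top y_j+n_{j+1}\|\le\|v_j\|+M+M\eta\|v_j\|\|y_j\|,
\]
and hence
\begin{equation}\label{eq:y}
\|y_j\|\le2M(M+\|v_j\|).
\end{equation}
By \eqref{eq:apriori}, this applies to $j=k$. Then \eqref{eq:w} and \eqref{eq:normal} show that $\|y_k\|$, $\|y_{k+1}\|$, $\|v'\|$ and $\|\Delta\|$ are at most $C\sqrt\rho$. It follows that $\|c_{k+2}\|\le1/(2M)+M\eta\|v'\|\le1/M$. So \eqref{eq:y} also holds for $j=k+1$, for every value of the new sample.

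\paragraph{Decrease of the objective.} By \eqref{eq:normal}, $\|v\|^2\le-\langle g_k,v\rangle-\langle y_k,J_kv\rangle$. With \eqref{eq:w} and $M\eta\|y_k\|\le1/2$, this becomes
\begin{equation}\label{eq:star}
\tfrac34\|v\|^2\le-\langle g_k,v\rangle+\|y_k\|\|w\| .
\end{equation}
The descent lemma for $f$ and $\|e\|\|v\|\le\frac18\|v\|^2+2\|e\|^2$ now give
\begin{equation}\label{eq:fdec}
f(x_{k+1})-f(x_k)\le\eta\big(-\tfrac12\|v\|^2+2\|e\|^2+\|y_k\|\|w\|\big).
\end{equation}
If $\|v\|\ge4M$, then \eqref{eq:star} and \eqref{eq:y} imply $\|v\|\le5M\|w\|$. So in all cases,
\begin{equation}\label{eq:cubic}
\|v\|^3\le4M\|v\|^2+25M^2\sqrt\rho\,\|w\|^2 .
\end{equation}

\paragraph{Decrease of the energy.} As in \cite{hong,aw}, we subtract consecutive optimality conditions:
\[
\Delta=-(g_{k+1}-g_k)-J_{k+1}^\top(y_{k+1}-y_k)-(J_{k+1}-J_k)^\top y_k-(n_{k+2}-n_{k+1}).
\]
We take the inner product with $v'$. The left side becomes $\frac12(\|v'\|^2-\|v\|^2+\|\Delta\|^2)$. Monotonicity of $N_X$ gives $\langle n_{k+2}-n_{k+1},v'\rangle\ge0$. By \eqref{eq:w},
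\[
\langle y_{k+1}-y_k,w'\rangle=\frac\theta2\big(\|c_{k+2}\|^2-\|c_{k+1}\|^2\big)+\frac{(\rho-\gamma)\eta}2\|w'\|^2+\frac{\rho\eta}2\big(\|w\|^2-\|w'-w\|^2\big).
\]
We bound the error from replacing $J_{k+1}v'$ by $w'$, and the term with $J_{k+1}-J_k$, by \eqref{A1}, \eqref{eq:w} and \eqref{eq:y}. With $\gamma\le\rho$ and Young's inequality, this yields
\begin{equation}\label{eq:H1}
\begin{aligned}
H_{k+1}-H_k\le{}&-\frac12\|\Delta\|^2-\frac{\rho\eta}2\|w\|^2+\frac{\rho\eta}2\|w'-w\|^2+\frac{\|g_{k+1}-g_k\|^2}\eta\\
&+C\eta\big(1+\|v\|+\|v'\|\big)\big(\|v\|^2+\|v'\|^2\big).
\end{aligned}
\end{equation}
Write $w=\bar Jv$ and $w'=\bar J'v'$, where $\bar J$ and $\bar J'$ average $\nabla c$ along the two steps. Then $\|\bar J'-\bar J\|\le M\eta(\|v\|+\|\Delta\|)$, so $\|w'-w\|\le2M\|\Delta\|+M\eta\|v\|^2$. Therefore
\[
\frac{\rho\eta}2\|w'-w\|^2\le4M^2\rho\eta\|\Delta\|^2+M^2\rho\eta^3\|v\|^4\le\frac14\|\Delta\|^2+\eta\|v\|^2 .
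\]
The last line of \eqref{eq:H1} is at most $C\eta(\|v\|^2+\|v\|^3+\|\Delta\|^2+\|\Delta\|^3)$. Since $\|\Delta\|\le C\sqrt\rho$, the two terms in $\Delta$ add up to at most $\frac14\|\Delta\|^2$ for large $C_0$. By \eqref{eq:cubic}, the term in $\|v\|^3$ is at most $C\eta\|v\|^2+\frac{\rho\eta}4\|w\|^2$. Together with \eqref{eq:dg}, we obtain a constant $C_1=C_1(M)$ such that
\begin{equation}\label{eq:H2}
\E_kH_{k+1}-H_k\le\eta\Big(-\frac\rho4\|w\|^2+C_1\|v\|^2+\frac{C_1}{\rho^2}\Big).
\end{equation}

\paragraph{Conclusion.} Let $B=2C_1+4$, and define
\[
Y_k=1+B\big(f(x_k)+M\big)+H_k+(2B+1)V_k .
\]
By \eqref{eq:y}, $B\|y_k\|\|w\|\le\frac\rho4\|w\|^2+8B^2M^2(M^2+\|v\|^2)/\rho$. For large $C_0$, the bounds \eqref{eq:V}, \eqref{eq:fdec} and \eqref{eq:H2} therefore give
\[
\E_kY_{k+1}\le Y_k-\eta\big(\|v\|^2+\|e\|^2\big)+C\eta/\rho .
\]
Since $\|c_{k+1}\|^2\le2Y_k/\rho$, $Y_k\ge1$ and $1/\rho\le\varphi^2$, it follows that
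\[
\E_kY_{k+1}\le(1+C\eta\varphi^2)Y_k-\eta\big(\|v\|^2+\|e\|^2+\|c_{k+1}\|^2\big).
\]
Inequality \eqref{eq:errbound} holds because
\[
\|\nabla f(x_{k+1})+J_{k+1}^\top y_k+n_{k+1}\|\le\|v\|+\|e\|+M\eta(1+\|y_k\|)\|v\|\le2\|v\|+\|e\| .
\]
Finally, $\|c_1\|\le\eta$ gives $\|v_1\|\le2M$ and $\|c_2\|\le3M^2\eta$. Since $\theta\eta^2\le1$, we have $H_1\le C$ and $\E Y_1\le C$.\qed

\section{Extensions}\label{app:ext}
\subsection{Variable parameters}
\begin{proof}[Proof of Theorem~\ref{th:var}]
We use $u$ as a clock, so that the curvature of $f$ can follow $\rho_k$. Let $\tau\in(0,1/10]$ be a small number that depends only on the schedule. In this proof, hidden constants depend on the schedule but not on $K$ or $\tau$. For $k\le K$, set
\[
\omega_k=\sqrt{\theta_k},\quad\beta=\frac\tau{\sqrt{\rho_K}},\quad R=\frac{\tau^2}{\max\{\sqrt{\rho_K},\omega_K\}},\quad
\nu=\frac12\min\Big\{1,\Big(\sum_{j\le K}\eta_j\Big)^{-1/2}\Big\},\quad u_k=\nu\sum_{j<k}\eta_j .
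\]
By (S1), each parameter is within a constant factor of its $K$th value for $K/8\le k\le K$. With (S3), this gives $K\eta_K\asymp\sum_{j\le K}\eta_j\ge\eta_1$, so $\nu^2\asymp1/(K\eta_K)$.

\emph{Step 1: the curvature.} Let $\chi_k=\min\{1,[2-4k/K]_+\}$. Let $A$ be the piecewise linear function, constant outside $[u_1,u_K]$, with
\[
A(u_k)=\beta^2\rho_k+\chi_k(2\tau^2-\beta^2\rho_k).
\]
These values are constant for $k\le K/4$, and afterwards change by $O(\tau^2/K)$ per step. So $A$ has a Lipschitz constant $\Lambda\lesssim\tau^2/(K\nu\eta_K)\asymp\tau^2\nu$. Put $a(u)=\Lambda\nu+\nu^{-1}\int_u^{u+\nu}A(t)\,dt$. Then $0\le a-A\le2\Lambda\nu$ and $|a'|\le\Lambda$, and $a'$ has Lipschitz constant $2\Lambda/\nu\lesssim\tau^2$. The numbers $\delta_k=\eta_k(a(u_k)-\beta^2\rho_k)$ satisfy
\begin{equation}\label{eq:delta}
\tau^2\chi_k\eta_k\le\delta_k\lesssim\tau^2\eta_k,\qquad\delta_k\le2\Lambda\nu\eta_k\lesssim1/K\quad\text{for }k\ge K/2 .
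\end{equation}
Moreover, $\sum_{k<K}|\delta_{k+1}-\delta_k|\lesssim\sum_{k<K}(\eta_k/k+\Lambda\nu\eta_k)\lesssim1$.

\emph{Step 2: the linear recursion.} Consider scalar solutions of the invertible recursion
\begin{equation}\label{eq:rec}
z_{k+1}=(1+\delta_k)z_k-\eta_k\beta\ell_k,\qquad\ell_{k+1}=\ell_k+\gamma_k\beta z_{k+1} .
\end{equation}
Let $Q_k(z,\ell)=(1+\delta_k/2)z^2+\ell^2/\theta_k-\eta_k\beta z\ell$. Since $\eta_k\beta\omega_k\le\tau\sqrt{\eta_k}$, we have $Q_k(z,\ell)\asymp z^2+\ell^2/\theta_k$. Multiplying the first equation of \eqref{eq:rec} by $z_{k+1}+z_k$ and the second by $(\ell_{k+1}+\ell_k)/\theta_k$, and adding, gives
\begin{equation}\label{eq:Q}
Q_k(z_{k+1},\ell_{k+1})-Q_k(z_k,\ell_k)=\tfrac12\delta_k(z_{k+1}+z_k)^2\ge0 .
\end{equation}
Let $b_k=\max\{1,\theta_{k+1}/\theta_k\}=1+O(1/k)$. Comparing coefficients shows that
\[
Q_k-b_kQ_{k+1}\le|\delta_{k+1}-\delta_k|z^2+\beta|\eta_k-b_k\eta_{k+1}||z\ell|\lesssim\big(|\delta_{k+1}-\delta_k|+\sqrt{\eta_k}/k\big)Q_{k+1}.
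\]
The factors on the right have a bounded sum. By (S2), $\prod_{j=k}^{K-1}b_j\lesssim\max\{1,\theta_K/\theta_k\}$. Hence
\begin{equation}\label{eq:back}
Q_k(z_k,\ell_k)\lesssim\max\{1,\theta_K/\theta_k\}\,Q_K(z_K,\ell_K)\qquad(1\le k\le K).
\end{equation}
For $k\ge K/2$, (S1) and \eqref{eq:delta} give $Q_{k+1}\le(1+O(1/K))Q_k$. They also bound the difference in \eqref{eq:Q} by $O(1/K)\,Q_k(z_k,\ell_k)$. Hence
\begin{equation}\label{eq:fwd}
Q_K(z_K,\ell_K)\lesssim Q_k(z_k,\ell_k)\qquad(K/2\le k\le K).
\end{equation}

\emph{Step 3: the trajectory.} Now let $z_k,\ell_k\in\R^2$ solve \eqref{eq:rec} with $z_K=R\mathbf e_1$ and $\ell_K=\omega_KR\mathbf e_2$. By \eqref{eq:fwd}, for $k\ge K/2$ the matrix with rows $z_k^\top$ and $\ell_k^\top/\omega_k$ has least singular value $\gtrsim R$. So
\begin{equation}\label{eq:big}
\|z_k\|\gtrsim R,\qquad\|\ell_k\|\gtrsim\omega_KR\qquad(K/2\le k\le K).
\end{equation}
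By (S2), $\omega_k\lesssim1+\omega_K$. Thus \eqref{eq:back} gives $\|\ell_k\|\lesssim(1+\omega_K)R\lesssim\tau^2$ for all $k\le K$, and $\|z_k\|\lesssim R\le\beta$ for $k\ge K/4$. For $k\le K/4$, \eqref{eq:delta} and \eqref{eq:rec} give
\[
\|z_k\|\le\frac{\|z_{k+1}\|+\eta_k\beta\|\ell_k\|}{1+\tau^2\eta_k}\le\max\big\{\|z_{k+1}\|,\ \beta\|\ell_k\|/\tau^2\big\}.
\]
So $\|z_k\|\lesssim\beta$ for all $k\le K$. For small $\tau$, we therefore have
\begin{equation}\label{eq:small}
\|z_k\|<1,\qquad\|z_{k+1}-z_k\|\le\eta_k,\qquad\|\ell_k-\ell_1\|+\rho_K\beta\|z_k\|\le1/2 .
\end{equation}

\emph{Step 4: the instance.} Let $\psi(0)=0$, and let $\psi'$ interpolate the values $\psi'(u_k)=-\nu+\frac12a'(u_k)\|z_k\|^2$ linearly. Outside $[u_1,u_K]$, it returns to zero with slope $\pm1$ and stays there. By \eqref{eq:small}, consecutive values differ by at most $(2\Lambda/\nu)(u_{k+1}-u_k)$. For small $\tau$, it follows that $\psi'$ is $1$-Lipschitz, $|\psi'|\le2\nu$ and $|\psi|\le1$. In \eqref{eq:family}, take
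\[
F(u,z)=\psi(u)-\tfrac12a(u)\|z\|^2+\beta\langle\ell_1,z\rangle,\qquad x_1=(0,z_1,0,0).
\]
For small $\tau$, \eqref{A1} holds with $M=10$, and Lemma~\ref{lem:reg} gives \eqref{A3} and \eqref{A4}. Also $\|c(x_1)\|\le1/\rho_K$. For $\mu=0$, induction with \eqref{eq:rec} and \eqref{eq:small} shows that
\[
x_k=(u_k,z_k,0,0),\qquad\lambda_k=\ell_k-\ell_1,\qquad\|y_k\|\le1/2,\qquad\partial_uf(x_k)=-\nu .
\]
For $K/2+1\le k\le K$, we compute
\[
\nabla_zf(x_k)+\beta y_{k-1}=(1+\eta_{k-1}\rho_{k-1}\beta^2)\beta\ell_{k-1}-\beta^2\rho_{k-1}\delta_{k-1}z_{k-1}-\big(a(u_k)-\beta^2\rho_{k-1}\big)z_k .
\]
By \eqref{eq:delta} and $|a'|\le\Lambda$, the last two terms have total norm at most $5\Lambda\nu\le\nu$. Lemma~\ref{lem:round} with $I=\{1,2\}$, and then \eqref{eq:big}, give
\[
\liminf_{\mu\downarrow0}\err(x_k^\mu)\ge\max\big\{\beta\|z_k\|,\ \nu,\ 0.99(\beta\|\ell_{k-1}\|-\nu)\big\}\gtrsim\nu+\beta R(1+\omega_K)\gtrsim(K\eta_K)^{-1/2}+\tau^3\phi_K .
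\]
A sufficiently small $\mu>0$ completes the proof.
\end{proof}

\subsection{Bound constraints}
\begin{proof}[Proof of Theorem~\ref{th:box}]
We add a variable $z'$ that trails $z$ and does not enter the constraints. No multiplier can then cancel its gradient. Identify $\R^2$ with $\mathbb C$. Choose $\zeta$ on the unit circle so that $\sigma=(\zeta-1)/\eta$ has modulus $\frac1{30}\sqrt{\theta/\rho}\le\frac1{30}$. Define $\beta>0$ and $a$ by
\[
\theta\beta^2=|\sigma|^2\big(1+|1+\sigma|^{-2}\big),\qquad a=\rho\beta^2+\sigma+\frac\sigma{1+\sigma}+\theta\beta^2\Big(\eta+\frac1\sigma\Big).
\]
Then $1/900\le\rho\beta^2\le1/400$ and $|a|\le1$. The number $a$ is real, because its imaginary part is
\[
\operatorname{Im}\sigma\cdot\big(1+|1+\sigma|^{-2}-\theta\beta^2|\sigma|^{-2}\big)=0 .
\]
Set $z_k=\beta\zeta^k$, $z_k'=z_k/(1+\sigma)$ and $\ell_k=\theta\beta\zeta z_k/\sigma$. Using $\zeta=1+\eta\sigma$, we find that
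\begin{align*}
z_{k+1}&=z_k-\eta\big(z_k-z_k'-az_k+\beta\ell_k+\rho\beta^2z_k\big),\\
z_{k+1}'&=z_k'-\eta(z_k'-z_k),\\
\ell_{k+1}&=\ell_k+\gamma\beta z_{k+1}.
\end{align*}
For $x=(z,z',p,q)\in[-1,1]^4\times[0,1]^4$, define
\[
f(x)=\tfrac12\|z-z'\|^2-\tfrac a2\|z\|^2+\beta\langle\ell_1,z\rangle+\langle\mathbf 1,p+q\rangle,\qquad c(x)=\beta z+p-q .
\]
Assumption \eqref{A1} holds with $M=10$, and the proof of Lemma~\ref{lem:reg} gives \eqref{A3} and \eqref{A4}. We have $|\ell_k|=\theta\beta^2/|\sigma|\le1/10$, so $|\ell_k-\ell_1+\rho\beta z_k|\le1/2$. Hence Algorithm~\ref{alg}, started at $(z_1,z_1',0,0)$, produces $x_k=(z_k,z_k',0,0)$ and $\lambda_k=\ell_k-\ell_1$ for all $k$. The point $z_k'$ is interior to $[-1,1]^2$, and
\[
\|c_k\|=\beta^2\in\Big[\frac1{900\rho},\frac1\rho\Big],\qquad\|\nabla_{z'}f(x_k)\|=\frac{\beta|\sigma|}{|1+\sigma|}\ge\frac{\sqrt\theta}{930\rho}.
\]
Therefore $\err(x_k)\ge\phi/(930\sqrt2)\ge\phi/1400$.
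\end{proof}

\end{document}
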